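# A NOTE ON MEMORY AND VARIANCE IN STATIONARY BLOCK BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

Nordman [*Ann. Statist.* **37** (2009) 359–370] found that the stationary and nonoverlapping block bootstrap variance estimators have the same asymptotic variance, which is 3/2 times that of the circular block bootstrap. Both methods can be run as a Markov chain on the time indices, and we determine how much better such a chain can do. We consider data-independent stationary chains with a uniformly distributed index and independent blocks, under summability conditions on the data and mild conditions on the block lengths. For a given mean block length, the smallest asymptotic variance is exactly $2\sqrt2-2$ times that of the stationary bootstrap. It is attained inside a family whose two ends are the stationary and nonoverlapping bootstraps. If the chain may also carry $M$ memory states, the best factor is $2/3+\{1+o(1)\}/(18M^3)$ as $M\to\infty$. For Gaussian data with a positive spectral density, both lower bounds extend to dependent blocks under a mixing condition on the chain.

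**1. Introduction.** Let $X_1,\ldots,X_n$ come from a stationary series with spectral density $f$, and put $\sigma^2=2\pi f(0)$. A block bootstrap with mean block length $\ell$ gives an estimator $\hat\sigma^2$ of $\sigma_n^2=n\operatorname{Var}(\bar X_n)$. For the standard methods,

$$\operatorname{Var}(\hat\sigma^2)=\{2\sigma^4+o(1)\}\,\kappa\,\frac{\ell}{n},\tag{1}$$

with a factor $\kappa$ determined by the method. The moving block bootstrap [5] and the circular block bootstrap (CBB) [11] have $\kappa=2/3$, and the nonoverlapping block bootstrap (NBB) [2] has $\kappa=1$. Correcting a calculation of Lahiri [6], Nordman [8] proved that the stationary bootstrap (SB) of Politis and Romano [12] also has $\kappa=1$. Its asymptotic relative efficiency (ARE) with respect to the CBB is therefore $(2/3)^{2/3}$.

The SB and NBB share a property that the CBB lacks. To decide whether the current block ends, they need to know only which observation is being read. The resampled indices thus form a Markov chain, and so do the resampled values when the data have no ties. The CBB must also remember how long ago its block began. One might guess that $\kappa=1$ is the price of having no memory.

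We show that the price is $\kappa=2\sqrt2-2\approx0.828$. There is a family of memoryless bootstraps with

$$\kappa=\frac{1+q^2}{1+q},\qquad 0\le q<1,\tag{2}$$

in which the NBB is $q=0$ and the SB has $q\to1$. Nordman's equality says that (2) takes the same value at its two ends. The minimum is at $q=\sqrt2-1$. Under the conditions of Section 2, no memoryless bootstrap with independent blocks does better, however its stopping probabilities vary along the sample.

We then allow $M$ states of memory. Under the same conditions, no fixed $M$ reaches $2/3$, and the smallest possible gap is asymptotic to $1/(18M^3)$. The construction that attains this uses blocks of random length. With two states it has ARE $0.948$, and with three it has ARE $0.993$.

The closest earlier work concerns two other ways of moving from $\kappa=1$ toward $2/3$. The partially overlapping batches of Welch [13], which start at multiples of $\ell/M$, use $M$ states and leave a gap of $1/(3M^2)$. Alternatively, one can change the geometric length law, a possibility noted in [12]. Using a theorem of O'Cinneide [9], which extends one of Aldous and Shepp [1], we show that this leaves a gap of order $M^{-3/2}$. Both routes therefore miss the optimal order. We know of no earlier lower bound in terms of memory.

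Our bounds concern methods that copy observed values by a mechanism independent of the data. The tapered [10] and matched [3] block bootstraps, which can have bias of smaller order, are outside this class. So are the general first-order lag windows compared in [4].

Section 2 defines the class and states the results. Section 3 reduces them to a variance formula and two inequalities, which are proved in Sections 4 and 5.

## 2. Large sample variance under a memory constraint.

2.1. *Resampling rules.* Indices are read modulo $n$. A *rule with $M$ states* is a stationary irreducible Markov chain $\xi_t=(I_t,J_t)$, $t\in\mathbb Z$, on a subset of $\mathbb Z_n\times\{1,\ldots,M\}$. It is independent of the data, and $I_0$ is uniform on $\mathbb Z_n$. Its transition matrix is given as a sum $P=Q+R$ of nonnegative matrices, where $R\ne0$ and $Q$ leads only from index $i$ to index $i+1$. A step made through $Q$ is a *continuation*, and a step made through $R$ is a *restart*.

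The bootstrap sample is $X_t^*=X_{I_t}$, $1\le t\le n$, and

$$\hat\sigma^2=n\operatorname{Var}_*(\bar X_n^*).$$

As with the SB, this sample is conditionally stationary and its marginal law is the empirical distribution.

Restarts cut time into blocks. Let $I^\circ$ and $L$ be the first index and length of a block, conditioned on a block beginning at time $0$. Then $\ell=\mathrm EL$ is the reciprocal of the probability that a given step is a restart. We call a rule

- *memoryless* if $M=1$;
- *regenerative* if all rows of $R$ are multiples of one probability vector $\nu$, so that successive complete blocks are i.i.d.;
- *position-free* if the continuation probabilities from $(i,j)$ to $(i+1,j')$ do not depend on $i$.

The SB has all three properties. The CBB, entered at a uniformly chosen point of its first block, is a position-free regenerative rule with $\ell$ states.

We use three regenerative constructions. For the first two, divide the circle $\mathbb Z_n$ into $N$ consecutive *cells* whose lengths differ by at most one, and put $m=n/N$.

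*The gate rule.* Always continue inside a cell. At the end of a cell, continue with probability $q$, and otherwise restart at the beginning of a uniformly chosen cell. The transition matrix is doubly stochastic, so this is a memoryless rule, with $\ell=m/(1-q)$. For $m=1$ it is the SB. For $q=0$ and equal cells it is the NBB, entered at a uniformly chosen point of its first block.

*The window rule.* Fix an integer $k\ge1$. Choose a cell uniformly and start at a uniform index in it. Stop just before an independently chosen uniform index of the $k$th following cell. The indices $I^\circ$ and $I^\circ+L$ have the same law modulo $n$. Neighboring indices therefore have equal expected numbers of visits per block, so $I_0$ is uniform. The chain need only remember how many cell boundaries the block has crossed. Thus $M=k+1$ and $\ell=km$.

*The negative binomial rule.* Start at a uniform index, and let $L$ be a sum of $M$ independent geometric variables with mean $\ell/M$. This rule is position-free and has $M$ states.

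2.2. *The smallest variances.* Write $r(k)=\operatorname{Cov}(X_0,X_k)$ and $G=\sum_k|k|r(k)$. Throughout, $\{X_t\}$ is strictly stationary, $\mathrm EX_0^4<\infty$ and $\sigma^2>0$. The first two conditions below are those of [8]. The third concerns a sequence of rules indexed by $n$.

A.1: $\sum_k|k||r(k)|<\infty$.

A.2: $\sum_{t_1,t_2,t_3}|\mathrm{cu}(X_0,X_{t_1},X_{t_2},X_{t_3})|<\infty$, where cu denotes a cumulant.

A.3: $L\to\infty$ in probability and $\mathrm EL^3=o(n\ell^2)$.

Condition A.3 implies $\ell\to\infty$ and $\ell=o(n)$. It is equivalent to these for the SB, the CBB, and our three constructions with $q$, $k$ or $M$ fixed.

Let $K_M$ be the infimum of

$$\liminf_{n\to\infty}\frac{n\operatorname{Var}(\hat\sigma^2)}{2\sigma^4\ell}\tag{3}$$

over sequences of regenerative rules with $M$ states that satisfy A.3. Let $K_M^0$ be the infimum over those that are also position-free. Theorem 4 will show that neither depends on the process.

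THEOREM 1. *Assume* A.1–A.2. *For fixed $q\in[0,1)$, $m\to\infty$ and $m=o(n)$, the gate rule satisfies* (1) *with the factor* (2). *Moreover,*

$$K_1=2\sqrt2-2,$$

*and the gate rule with $q=\sqrt2-1$ attains this value.*

THEOREM 2. *Assume* A.1–A.2.

(i) *For each $M\ge2$,*

$$\frac23<K_M\le\frac23+\frac1{18(M-1)^3},$$

*where the right side is the factor of the window rule. Furthermore,*

$$\lim_{M\to\infty}M^3\Big(K_M-\frac23\Big)=\frac1{18}.$$

(ii) *For each $M\ge1$, the negative binomial rule attains*

$$K_M^0=\frac23-\frac{2}{3M^2}+\frac{4\,\Gamma(M+3/2)}{3\sqrt\pi\,\Gamma(M)M^3}.$$

*In particular, $K_1^0=1$, and $K_M^0-2/3\sim\{4/(3\sqrt\pi)\}M^{-3/2}$.*

All these rules have the same leading bias, so the theorems also determine the best mean squared error (MSE).

COROLLARY 1. *Assume* A.1–A.2 *and $G\neq0$. Over sequences of regenerative rules with $M$ states that satisfy* A.3,

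$$\inf\ \liminf_{n\to\infty}n^{2/3}\,\mathrm E(\hat\sigma^2-\sigma_n^2)^2=3(K_M\sigma^4|G|)^{2/3}.$$

*The supremum of their AREs with respect to the optimally tuned CBB is $\{2/(3K_M)\}^{2/3}$.*

Here the ARE is the limiting ratio of the MSE of the CBB to that of the rule. The table gives its value when each rule uses its optimal $\ell$.

| Rule | States | $\kappa$ | ARE |
|---|---|---|---|
| SB or NBB | 1 | $1$ | 0.763 |
| Gate, $q=\sqrt2-1$ | 1 | $2\sqrt2-2$ | 0.865 |
| Negative binomial | 2 | $13/16$ | 0.876 |
| Half-overlapping blocks [13] | 2 | $3/4$ | 0.924 |
| Window | 2 | $13/18$ | 0.948 |
| Window | 3 | $97/144$ | 0.993 |

The variance bounds do not depend on independence of the blocks. Some condition is needed in its place, since a rule whose restarts always land on the next index has $\hat\sigma^2=0$. We use the following one, which the SB satisfies whenever $\ell\to\infty$ and $\ell=o(n)$.

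A.4: $\ell\to\infty$, $\ell=o(n)$, and there are integers $\tau=o(n)$ and numbers $\delta_n\to0$ such that

$$\frac1\tau\sum_{u=t}^{t+\tau-1}\mathrm P(I_u=j\mid I_0=i)\ge\frac{1-\delta_n}{n}\qquad\text{for all }i,j\text{ and all }t\ge\tau.$$

THEOREM 3. *Let $\{X_t\}$ be Gaussian, satisfy* A.1 *and have $\min f>0$. Consider rules with $M$ states, not necessarily regenerative, that satisfy* A.4. *If $M=1$, then* (3) *is at least $2\sqrt2-2$. For each $\delta>0$ there is an $M_0(\delta)$ such that, if $M\ge M_0(\delta)$, then* (3) *is at least $2/3+(1-\delta)/(18M^3)$.*

REMARK 1. A regenerative rule with factor $\kappa$ has optimal mean block length $\{G^2n/(\kappa\sigma^4)\}^{1/3}$. This is $\kappa^{-1/3}$ times the optimal SB length in [8], so a block length selector for the SB needs only rescaling. The optimal gate rule has cells of length about $(2-\sqrt2)\ell$.

REMARK 2. The SB is optimal among memoryless position-free regenerative rules, so the gain in Theorem 1 comes from treating indices unequally. With memory this matters more. Theorem 2(ii) shows that a position-free rule needs 20 states to match the window rule with three.

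REMARK 3. Theorem 3 concerns the variance at a given $\ell$. Corollary 1 does not extend to dependent blocks, for which $\ell$ need not determine the bias. For an example, take an even number of equal cells. After an even cell, read one of its two neighbors at random. After an odd cell, read a uniformly chosen even cell.

This memoryless rule draws half-overlapping blocks of length $2m$, sometimes with the halves exchanged. The exchange affects the bootstrap sum only in the two incomplete end blocks. Given the point of entry into the first block, these are independent of the complete blocks, so $\hat\sigma^2$ changes by $O(m/n)$ in $L^2$. The rule therefore has the ARE of half-overlapping blocks. We do not determine the best MSE for dependent blocks.

**3. A general variance result.** We first unroll the circle. For any rule, define an $n$-periodic measure $\mu$ on finite integer intervals $[a,b]$ by

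$$\mu\{[a,b]\}=(n/\ell)\,\mathrm P(I^\circ\equiv a,\ L=b-a+1).$$

By stationarity, the restriction of $\mu$ to intervals containing $x$ is the law of the block covering time $0$, given $I_0\equiv x$. In particular, it has mass one. The length $\tilde L$ of the block covering time $0$ satisfies $\mathrm P(\tilde L=k)=k\,\mathrm P(L=k)/\ell$.

For $x,y,z\in\mathbb Z$, put

$$c(y,z)=\mu\{[a,b]:y,z\in[a,b]\},\qquad p_x=1-c(x-1,x).$$

Then $c(y,y)=1$, and $c(y,z)$ is nonincreasing as $z$ moves away from $y$. Writing av for an average over one period, we have

$$p_x=\mu(a=x)=\mu(b=x-1),\qquad \operatorname{av}_x p_x=1/\ell,\tag{4}$$

$$w(k):=\operatorname{av}_y c(y,y+k)=\ell^{-1}\mathrm E(L-|k|)_+=\mathrm E(1-|k|/\tilde L)_+.\tag{5}$$

Define

$$\kappa_T=\frac1{n\ell}\sum_{y=1}^n\ \sum_{z:|z-y|<T}c(y,z)^2,\qquad \kappa=\kappa_\infty .$$

Let $\theta(t)=(1-t)_+^2$. Since $w(k)\ge(1-|k|/\ell)_+$, Jensen's inequality gives, for $T\ge\ell$,

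$$\kappa_T\ge\frac1\ell\sum_{|k|<T}w(k)^2\ge\frac1\ell\sum_{k\in\mathbb Z}\theta(|k|/\ell)\ge2\int_0^\infty\theta(t)\,dt=\frac23.\tag{6}$$

The last inequality holds because the trapezoidal rule overestimates the integral of a convex function.

The general variance result of [8] treats weights that depend only on the lag. The next theorem allows the weights $c(y,z)$ to depend on position.

THEOREM 4. *Under* A.1–A.3, *any sequence of regenerative rules, with any numbers of states, satisfies* (1) *with the $\kappa$ just defined, and*

$$\mathrm E\hat\sigma^2-\sigma_n^2=-G/\ell+o\{\ell^{-1}+(\ell/n)^{1/2}\}.$$

The restriction on memory enters through two inequalities, valid for every $n$ and without regeneration.

PROPOSITION 1. (i) *For every memoryless rule and every integer $T\ge1$,*

$$\kappa_T\ge\Big(\frac1{2\sqrt2-2}+\frac{\ell}{T}\Big)^{-1}.$$

*In particular, $\kappa\ge2\sqrt2-2$.*

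(ii) *For each $\delta>0$ there is an $M_0(\delta)$ with the following property. If $M\ge M_0(\delta)$, $\ell\ge M^2$ and $T\ge2\ell$, then every rule with $M$ states has*

$$\kappa_T\ge\frac23+\frac{1-\delta}{18M^3}.$$

PROOF OF THEOREM 1. For the gate rule, $c(y,z)=q^d$ when $d$ cell boundaries separate $y$ from $z$. Hence

$$\kappa=\frac{m+O(1)}{\ell}\sum_{d\in\mathbb Z}q^{2|d|}\longrightarrow\frac{1+q^2}{1+q}.$$

There is no error term for equal cells, so (2) also covers the SB. The identity

$$1+q^2-(2\sqrt2-2)(1+q)=(q-\sqrt2+1)^2\tag{7}$$

locates the minimum. Now apply Theorem 4 and Proposition 1(i). □

PROOF OF THEOREM 2. (i) For the window rule, $\mu$ gives mass $1/k$ to the blocks starting in each cell. Rescale the cells to unit length and let $m\to\infty$. Take $y=u$ and $z=d+v\ge y$, where $u,v\in[0,1)$ and $d$ is an integer.

If $d<k$, a block containing both points starts in one of the cells $d-k,\ldots,0$. The first of these contributes $(1-v)/k$ to $c(y,z)$, the last contributes $u/k$, and each other one contributes $1/k$. So $c=1-(z-y)/k$. If $d=k$, then $c=u(1-v)/k$. If $d>k$, then $c=0$.

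Thus $c^2$ differs from $\theta((z-y)/k)$ only when $d=k$, and convergence of Riemann sums gives

$$\kappa\longrightarrow\frac23+\frac2{k^3}\int_0^1\!\!\int_0^1\{u^2(1-v)^2-(u-v)_+^2\}\,du\,dv=\frac23+\frac1{18k^3}.$$

Theorem 4 and Proposition 1(ii) give the upper bound and the limit. Since $K_M$ is nonincreasing in $M$, they also give $K_M>2/3$ for every $M$.

(ii) For a position-free rule, $L$ is the absorption time of a chain with at most $M$ transient states. Give each step an independent standard exponential duration. The total duration $L'$ is the absorption time of a continuous-time chain on the same states, with $\mathrm EL'=\ell$ and $\mathrm E|L'-L|\le\ell^{1/2}$.

Let $\gamma$ be a gamma variable with shape $M$ and mean one. O'Cinneide [9] proved that if $Y$ is the absorption time of a continuous-time Markov chain with $M$ transient states and $\mathrm EY=1$, then $\mathrm E\psi(Y)\ge\mathrm E\psi(\gamma)$ for convex $\psi$. By (5),

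$$w(k)\ge\mathrm E(\gamma-|k|/\ell)_+-\ell^{-1/2}.$$

The first inequality of (6) and Fatou's lemma now give

$$\liminf\kappa\ge2\int_0^\infty\{\mathrm E(\gamma-t)_+\}^2\,dt.\tag{8}$$

For the negative binomial rule, $c(y,z)=w(z-y)$, and $L/\ell$ converges in law to $\gamma$ with bounded second moments. Since $w(k)\le\min\{1,\mathrm EL^2/(\ell|k|)\}$, dominated convergence shows that $\kappa$ tends to the right side of (8).

To evaluate it, use the identity

$$2\int_0^\infty(s-t)_+(s'-t)_+\,dt=\tfrac16\{3ss'(s+s')-s^3-s'^3+|s-s'|^3\},\qquad s,s'\ge0.$$

With $\gamma'$ an independent copy of $\gamma$, the right side of (8) becomes $2/3-2/(3M^2)+\mathrm E|\gamma-\gamma'|^3/6$. Characteristic functions show that $\gamma-\gamma'$ has the law of $(2\gamma/M)^{1/2}$ times an independent standard normal. Hence $\mathrm E|\gamma-\gamma'|^3=8\Gamma(M+3/2)/\{\sqrt\pi\,\Gamma(M)M^3\}$. Theorem 4 completes the proof. □

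PROOF OF COROLLARY 1. By Theorem 4 and (6), the MSE is $\{1+o(1)\}(2\sigma^4\kappa\ell/n+G^2/\ell^2)$. The expression in parentheses is at least $3(\kappa\sigma^4|G|/n)^{2/3}$, with equality at the length in Remark 1. This proves the lower bound. It remains to show that factors arbitrarily close to $K_M$ are available at that length.

Fix $\varepsilon>0$. By Theorem 4, there is a single regenerative rule with $M$ states, on some circle of size $n_0$, with factor $\kappa_0<K_M+\varepsilon$. Call its mean block length $\ell_0$. Repeat this rule $s$ times around a circle of size $sn_0$, choosing the copy uniformly at each restart. Then replace each index by a cell of length $n/(sn_0)+O(1)$, which is read without stopping or changing the memory.

The result is a regenerative rule on $\mathbb Z_n$ with $M$ states, since all indices still have the same expected number of visits per block. If $s\to\infty$ and $s=o(n)$, it satisfies A.3, its factor tends to $\kappa_0$, and $\ell\sim\ell_0n/(sn_0)$. Choose $s$ to give the optimal length, and then let $\varepsilon\to0$. □

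**4. Proof of Proposition 1.**

4.1. *Memoryless rules.* Put $q_x=1-p_x$. The Markov property gives $c(y,z)=\prod_{y<x\le z}q_x$ for $y\le z$. Take $T$ consecutive integers, labeled $1,\ldots,T$, and let $\Psi$ be the matrix with entries $c(y,z)^2$ on them. It is nonnegative definite, being the entrywise square of a Gram matrix.

Set

$$\alpha_1=\alpha_{T+1}=1,\qquad\alpha_x=\frac{1-q_x^2}{1+q_x^2}\quad(2\le x\le T),\qquad \omega_x=\frac{\alpha_x+\alpha_{x+1}}2.$$

These weights are known from the computation of the magnitude of a finite subset of the line [7]. We check that $\Psi\omega=\mathbf 1$. The quantity $t_x=\sum_{y<x}\Psi_{xy}\omega_y+\alpha_x/2$ satisfies $t_1=1/2$ and

$$t_{x+1}=q_{x+1}^2t_x+(1+q_{x+1}^2)\alpha_{x+1}/2=q_{x+1}^2t_x+(1-q_{x+1}^2)/2.$$

So $t_x=1/2$ for all $x$. Symmetrically, $\sum_{y>x}\Psi_{xy}\omega_y+\alpha_{x+1}/2=1/2$. Adding the two identities gives $(\Psi\omega)_x=1$.

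By (7), $\alpha_x\le p_x/(2\sqrt2-2)$ for $2\le x\le T$. The Cauchy–Schwarz inequality yields

$$T^2=(\mathbf 1'\Psi\omega)^2\le(\mathbf 1'\Psi\mathbf 1)\sum_x\omega_x\le(\mathbf 1'\Psi\mathbf 1)\Big(1+\frac{p_2+\cdots+p_T}{2\sqrt2-2}\Big).$$

Now sum $\mathbf 1'\Psi\mathbf 1$ over $n$ successive translates of the $T$ integers. Up to periodicity, each pair $(y,z)$ is counted at most $T$ times. By (4) and the convexity of $t\mapsto1/t$,

$$T\,n\ell\,\kappa_T\ge\frac{nT^2}{1+T/\{(2\sqrt2-2)\ell\}}.$$

This is part (i). □

4.2. *Rules with memory.* Given the current state, the two ends of the current block are independent. For the CBB, each end determines the other. We show that, when $\kappa_T$ is near $2/3$, this independence costs about $\pi^4/18$ for a typical memory state of conditional probability $\pi$.

Fix $0<\varepsilon<1/400$ and put $\eta=\kappa_T-2/3$. We may suppose that $\eta\le M^{-3}$, since otherwise there is nothing to prove. Below, $M$ is taken large in terms of $\varepsilon$ only.

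Choose $s_x$ with $s_x-s_{x-1}=p_x$. For $y\le z$, an interval that contains $z$ but not $y$ starts in $(y,z]$. Hence

$$c(y,z)\ge1-(s_z-s_y),\qquad D(y,z):=c(y,z)^2-\theta(s_z-s_y)\ge0.\tag{9}$$

Write $\eta=\eta_1+\eta_2$, where

$$\eta_1=\frac1{n\ell}\sum_{y=1}^n\sum_{|z-y|<T}\theta(|s_z-s_y|)-\frac23,\qquad \eta_2=\frac2{n\ell}\sum_{y=1}^n\sum_{0\le z-y<T}D(y,z)\ge0.$$

*Step 1: block ends are almost evenly spread.* Let $e_k=\operatorname{av}_y|s_{y+k}-s_y-k/\ell|$. For $t_0\le1$,

$$\theta(t)\ge\theta(t_0)+\theta'(t_0)(t-t_0)+(t_0-t)_+^2.$$

The average of $s_{y+k}-s_y-k/\ell$ is zero, so its negative part has average $e_k/2$. For $0\le k\le\ell$, it follows that $\operatorname{av}_y\theta(s_{y+k}-s_y)\ge\theta(k/\ell)+e_k^2/4$. The last inequality of (6) then gives

$$\eta_1\ge\frac1{2\ell}\sum_{0\le k\le\ell}e_k^2.$$

Let $h=\lfloor\varepsilon^2\ell/M\rfloor$. Since $\ell\ge M^2$, we have $h\ge\varepsilon^2\ell/(2M)$ for large $M$. The triangle inequality gives $e_h\le e_k+e_{k+h}$, so $e_k^2+e_{k+h}^2\ge e_h^2/2$. Summing over the at least $\ell/2$ integers $0\le k\le\ell-h$ gives $\eta_1\ge e_h^2/16$. Thus $\eta\ge\eta_2$ and $e_h\le4M^{-3/2}$.

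Put $d_y=(\ell/h)(s_y-s_{y-h})$, and call $y$ *crowded* if $d_y>1+\varepsilon$. Then

$$\chi:=\operatorname{av}_y\big(d_y1\{y\text{ crowded}\}\big)\le(1+\varepsilon^{-1})\frac{\ell e_h}{h}\le16\,\varepsilon^{-3}M^{-1/2}.\tag{10}$$

*Step 2: long blocks are rare.* Call a block *long* if its length exceeds $(1+\varepsilon)\ell$, and let $\lambda=\mathrm P\{\tilde L>(1+\varepsilon)\ell\}$. At least $\varepsilon\ell/4$ integers $k$ lie in $[\ell,(1+\varepsilon/2)\ell]$. For each of them, $\theta(k/\ell)=0$, while (5) gives $w(k)\ge\varepsilon\lambda/4$. Keeping these terms in (6), we get

$$\varepsilon^3\lambda^2/32\le\eta\le M^{-3}.\tag{11}$$

*Step 3: conditioning on the state.* Fix $x\in\{1,\ldots,n\}$ and let $\pi_{xj}=\mathrm P(J_0=j\mid I_0=x)$. Conditional on $\xi_0=(x,j)$, let $[a,b]\ni x$ be the current block, and write

$$F_{xj}(y)=\mathrm P(a\le y\mid x,j),\qquad H_{xj}(z)=\mathrm P(b\ge z\mid x,j).$$

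By the Markov property, $a$ and $b$ are conditionally independent. For $y\le x\le z$, this and (9) give

$$c(y,z)=\sum_j\pi_{xj}F_{xj}(y)H_{xj}(z),$$

$$\sum_j\pi_{xj}\{F_{xj}(y)+H_{xj}(z)-1\}_+\ge\{c(y,x)+c(x,z)-1\}_+\ge\{1-(s_z-s_y)\}_+.$$

Square the two sums and subtract. The Fréchet inequality $uv\ge(u+v-1)_+$ on $[0,1]^2$ makes every cross term of the difference nonnegative. Therefore

$$D(y,z)\ge\sum_j\pi_{xj}^2\,\varphi\{F_{xj}(y),H_{xj}(z)\},\qquad\varphi(u,v)=u^2v^2-(u+v-1)_+^2.\tag{12}$$

On $[0,1]^2$, the function $\varphi$ takes values in $[0,1]$ and is 2-Lipschitz in each variable. It vanishes if either variable equals one, and its integral is $1/9-1/12=1/36$.

*Step 4: the cost of one state.* Let $U,U'$ be uniform on $\{0,\ldots,h-1\}$, independent of each other and of the chain. Put $Y=a+U$ and $Z=b-U'$. Condition on $\xi_0=(x,j)$ and drop the subscripts. Then $Y$ and $Z$ are independent, and (4) gives

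$$\begin{aligned}h\,\mathrm P(Y=y)&=F(y)-F(y-h)\le\frac{h\,d_y}{\pi\ell},\\ h\,\mathrm P(Z=z)&=H(z)-H(z+h)\le\frac{h\,d_{z+h}}{\pi\ell}.\end{aligned}\tag{13}$$

Let $\mathcal E$ be the event that the block is not long and that neither $Y$ nor $Z+h$ is crowded. Call $(x,j)$ *good* if $\pi_{xj}\ge\varepsilon/M$ and $\mathrm P(\mathcal E^c\mid x,j)\le\varepsilon$.

Suppose $(x,j)$ is good. The randomized probability integral transform gives independent uniform variables $V,V'$ on $[0,1]$ with

$$F(a-1)\le V\le F(a),\qquad H(b+1)\le V'\le H(b).$$

We have $Y-h<a\le Y$ and $Z\le b<Z+h$. On $\mathcal E$, (13) therefore bounds both $|F(Y)-V|$ and $|H(Z)-V'|$ by $2h/(\pi\ell)\le2\varepsilon$. Hence

$$\mathrm E[\varphi\{F(Y),H(Z)\};\mathcal E]\ge\tfrac1{36}-9\varepsilon.$$

Let $\sum^{(x)}$ denote summation over $y\le x\le z$ with $z-y+1\le(1+\varepsilon)\ell$. Only such values of $(Y,Z)$ contribute to this expectation, because $F(y)=1$ for $y\ge x$, $H(z)=1$ for $z\le x$, and $Z-Y\le b-a$. By (13), each contributing value has probability at most $\{(1+\varepsilon)/(\pi\ell)\}^2$. For a good state we conclude that

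$$\sum\nolimits^{(x)}\varphi\{F_{xj}(y),H_{xj}(z)\}\ge\frac{\pi_{xj}^2\ell^2}{(1+\varepsilon)^2}\Big(\frac1{36}-9\varepsilon\Big).$$

Insert this in (12) and sum over $x=1,\ldots,n$. Up to periodicity, each pair $(y,z)$ occurs at most $(1+\varepsilon)\ell$ times, and it has $z-y<T$. Thus

$$\eta_2\ge\frac{2}{(1+\varepsilon)^3}\Big(\frac1{36}-9\varepsilon\Big)\frac1n\sum_{(x,j)\text{ good}}\pi_{xj}^4.\tag{14}$$

*Step 5: good states carry almost all the probability.* Now work under the stationary law, without conditioning. By size bias and (4), the probability that the current block is not long and has $a\equiv i$ is at most $(1+\varepsilon)\ell p_i/n$. The same holds with $b+1$ in place of $a$.

So the probability that the block is not long and $Y\equiv y$ is at most $(1+\varepsilon)d_y/n$. This also holds for $Z+h=(b+1)+(h-1-U')$. By (10) and (11),

$$\mathrm P(\mathcal E^c)\le\lambda+2(1+\varepsilon)\chi\le\varepsilon^2$$

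for large $M$. By Markov's inequality, the states with $\mathrm P(\mathcal E^c\mid x,j)>\varepsilon$ have total probability at most $\varepsilon$. The states with $\pi_{xj}<\varepsilon/M$ also have total probability at most $\varepsilon$. Thus $n^{-1}\sum_{\rm good}\pi_{xj}\ge1-2\varepsilon$.

There are at most $nM$ states, so Hölder's inequality and (14) give

$$\eta\ge\eta_2\ge\frac{2(1-2\varepsilon)^4}{(1+\varepsilon)^3}\Big(\frac1{36}-9\varepsilon\Big)\frac1{M^3}.$$

Taking $\varepsilon$ small in terms of $\delta$ proves part (ii). □

**5. Proof of Theorems 3 and 4.** We may assume $\mathrm EX_t=0$. Let $X=(X_1,\ldots,X_n)'$ have covariance matrix $\Sigma$, whose operator norm is bounded by A.1. For matrices, $\|\cdot\|$ denotes the Frobenius norm. Constants $C$ depend only on the process. For symmetric $A$, conditions A.1–A.2 give

$$\operatorname{Var}(X'AX)=2\operatorname{tr}(\Sigma A\Sigma A)+\sum_{i,j,k,l}A_{ij}A_{kl}\,\mathrm{cu}(X_i,X_j,X_k,X_l)\le C\|A\|^2.\tag{15}$$

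For $\ell\le T\le n/2$, define a symmetric $n\times n$ matrix $B_T$ as follows. Its $(i,j)$ entry is $c(i,z)$ if some $z\equiv j$ has $|z-i|<T$, and is zero otherwise. Then $\|B_T\|^2=n\ell\kappa_T\ge2n\ell/3$.

LEMMA 1. *Assume* A.1–A.2 *and $\ell\to\infty$. Then $B=B_T$ satisfies*

$$\|\Sigma B-\sigma^2B\|\le Cn^{1/2},\qquad\operatorname{Var}(X'BX)=\{2\sigma^4+o(1)\}\|B\|^2.$$

PROOF. Each column of $B$ has entries in $[0,1]$ and is unimodal around the circle. Extended by zero to $\mathbb Z$, it has total variation at most 4. If $S_k$ is the noncyclic shift by $k$, it follows that $\|S_kB-B\|^2\le4|k|n$. Since $\Sigma=\sum_kr(k)S_k$, the first claim follows from A.1.

In (15), the trace is then $\sigma^4\|B\|^2+O(n^{1/2}\|B\|+n)$. The cumulant sum is $O(n)$ because the entries of $B$ are bounded. Finally, $n=o(\|B\|^2)$. □

PROOF OF THEOREM 4. By A.3, $\mathrm E\tilde L^2=\mathrm EL^3/\ell=o(n\ell)$, and so $\mathrm E\tilde L=o\{(n\ell)^{1/2}\}$. Put $x_i=X_i-\bar X_n$, extended periodically, and $A_{ij}=\sum_{z\equiv j}c(i,z)$. We approximate $\hat\sigma^2$ first by $x'Ax/n$ and then by $X'B_{n/2}X/n$.

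Condition on the data. Let $\langle\cdot,\cdot\rangle$ be the inner product under the law of $\xi_0$, and set $u(i,j)=x_i$. Let $g(\xi)$ be the conditional mean, given $\xi_0=\xi$, of the sum of $x_{I_t}$ over the times $t\ge0$ in the current block. Define $\tilde g$ in the same way with $t\le0$. The sum over a complete block has mean $\ell\,\mathrm E_*x_{I_0}=0$. Hence $Rg=0$, and $g=u+Qg$ becomes $(I-P)g=u$.

We also have $\langle\tilde g,(I-P)v\rangle=\langle u,v\rangle$ for every $v$. To see this, let $\zeta_t$ be the sum over the block covering time $t$, up to and including that time. The left side equals $\mathrm E_*\{(\zeta_1-\zeta_0)v(\xi_1)\}$, and

$$\zeta_1-\zeta_0=u(\xi_1)-\zeta_01\{\text{the step from }0\text{ to }1\text{ is a restart}\}.$$

By regeneration, the last term contributes $\nu(v)/\ell$ times the mean of a complete block sum, which is zero.

Summation by parts with these two identities gives

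$$\hat\sigma^2=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\langle u,P^{|k|}u\rangle=2\langle u,g\rangle-\langle u,u\rangle-\frac2n\langle\tilde g,(P-P^{n+1})g\rangle.$$

The first two terms on the right together equal $x'Ax/n$. Since $P$ is a contraction, the last is at most $2\{\langle g,g\rangle+\langle\tilde g,\tilde g\rangle\}/n$ in absolute value.

Under A.1–A.2, a sum of $k$ consecutive $x_i$ has fourth moment at most $Ck^2$. Indeed, full turns of the circle sum to zero. What remains is at most two partial sums of the $X_i$, minus a multiple of $\bar X_n$ with coefficient at most $\min(k,n)$. By the inequalities of Jensen and Minkowski, $\langle g,g\rangle$ and $\langle\tilde g,\tilde g\rangle$ have $L^2$ norms at most $C\,\mathrm E\tilde L$. Thus $\hat\sigma^2-x'Ax/n$ is $o\{(\ell/n)^{1/2}\}$ in $L^2$.

Next let $\rho_i=\sum_zc(i,z)=\mathrm E(\tilde L\mid I_0=i)$ be the row sums of $A$. Then $\operatorname{av}\rho_i^2\le\mathrm E\tilde L^2=o(n\ell)$. We have $x=\Pi X$ with $\Pi=I-\mathbf 1\mathbf 1'/n$. The matrix $\Pi A\Pi-A$ has rank at most two and norm at most $2(\operatorname{av}\rho_i^2)^{1/2}$. Its quadratic form in $X$ has mean $o\{(n\ell)^{1/2}\}$ by the rank bound, and standard deviation $o\{(n\ell)^{1/2}\}$ by (15).

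Put $B=B_{n/2}$. If $|z-i|\ge n/2$, then $c(i,z)$ is at most the average of $c(i,\cdot)$ over the $\lceil n/2\rceil$ integers running from $z$ toward $i$. These sets of integers are disjoint for distinct $z\equiv j$. Therefore $0\le A_{ij}-B_{ij}\le2\rho_i/n$, which gives

$$\|A-B\|^2=o(n\ell),\qquad|\mathrm EX'(A-B)X|\le C\,\mathrm E\tilde L.$$

Using (15) once more, we obtain

$$\hat\sigma^2=X'BX/n+o\{(\ell/n)^{1/2}\}\quad\text{in }L^2.\tag{16}$$

Also $\|B\|^2\le n\ell\kappa\le\|A\|^2$, so $\|B\|^2\sim n\ell\kappa$. Lemma 1 now gives (1).

For the bias, recall that $0\le B_{ij}\le1$, with $B_{ij}=c(i,j)$ when $|i-j|<n/2$. By A.1 and (5),

$$\frac{\mathrm EX'BX}n=\sum_kr(k)w(k)+O(n^{-1})=\sigma^2-\frac1\ell\sum_kr(k)\,\mathrm E\min(L,|k|)+O(n^{-1}).$$

The last sum tends to $G$ by A.3 and dominated convergence. Since $\sigma_n^2=\sigma^2+O(n^{-1})$, the bias formula follows from (16). □

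PROOF OF THEOREM 3. Let $\mathcal N_i$ count the times $1\le t\le n$ with $I_t=i$, and let $W$ be the covariance matrix of these counts. Then $\hat\sigma^2=X'WX/n$ and

$$W_{ij}=\sum_{|u|<n}\Big(1-\frac{|u|}n\Big)\mathrm P(I_u=j\mid I_0=i)-1.$$

Fix $\Lambda\ge2$, and put $T=\lceil\Lambda\ell\rceil$ and $B=B_T$. The lags $|u|<T$ contribute at least $(1-T/n)B_{ij}$ to the sum.

Group the lags $|u|\ge\max(T,\tau)$ into runs of length $\tau$ and apply A.4. For negative lags, use $\mathrm P(I_{-u}=j\mid I_0=i)=\mathrm P(I_u=i\mid I_0=j)$. These lags contribute at least $\int_{-1}^1(1-|t|)\,dt-o(1)=1-o(1)$, uniformly in $i$ and $j$. Thus $W_{ij}\ge B_{ij}-o(1)$ uniformly. Since $B$ has $O(n\ell)$ nonzero entries, all in $[0,1]$,

$$\operatorname{tr}(WB)\ge\{1-o(1)\}\|B\|^2.$$

Let $s^2=\operatorname{Var}(X'WX)$. For Gaussian data,

$$s^2\ge2(2\pi\min f)^2\|W\|^2,\qquad\operatorname{Cov}(X'WX,X'BX)=2\operatorname{tr}(W\Sigma B\Sigma).$$

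Lemma 1 gives $\|\Sigma B\Sigma-\sigma^4B\|\le Cn^{1/2}$. By the Cauchy–Schwarz inequality and Lemma 1 again,

$$2\sigma^4\operatorname{tr}(WB)\le s\big[\{\operatorname{Var}(X'BX)\}^{1/2}+Cn^{1/2}\big]=s\{\sqrt2\,\sigma^2+o(1)\}\|B\|.$$

Hence $\operatorname{Var}(\hat\sigma^2)=s^2/n^2\ge\{2\sigma^4-o(1)\}\kappa_T\ell/n$. Apply Proposition 1, letting $\Lambda\to\infty$ in the case $M=1$. □

## REFERENCES

[1] Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Comm. Statist. Stochastic Models* **3** 467–473.

[2] Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* **14** 1171–1179.

[3] Carlstein, E., Do, K.-A., Hall, P., Hesterberg, T. and Künsch, H. R. (1998). Matched-block bootstrap for dependent data. *Bernoulli* **4** 305–328.

[4] Kolokotrones, T., Stock, J. H. and Walker, C. D. (2024). Is Newey–West optimal among first-order kernels? *J. Econometrics* **240**.

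[5] Künsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.

[6] Lahiri, S. N. (1999). Theoretical comparisons of block bootstrap methods. *Ann. Statist.* **27** 386–404.

[7] Leinster, T. and Willerton, S. (2013). On the asymptotic magnitude of subsets of Euclidean space. *Geom. Dedicata* **164** 287–310.

[8] Nordman, D. J. (2009). A note on the stationary bootstrap's variance. *Ann. Statist.* **37** 359–370.

[9] O'Cinneide, C. A. (1991). Phase-type distributions and majorization. *Ann. Appl. Probab.* **1** 219–227.

[10] Paparoditis, E. and Politis, D. N. (2001). Tapered block bootstrap. *Biometrika* **88** 1105–1119.

[11] Politis, D. N. and Romano, J. P. (1992). A circular block-resampling procedure for stationary data. In *Exploring the Limits of Bootstrap* (R. LePage and L. Billard, eds.) 263–270. Wiley, New York.

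[12] Politis, D. N. and Romano, J. P. (1994). The stationary bootstrap. *J. Amer. Statist. Assoc.* **89** 1303–1313.

[13] Welch, P. D. (1987). On the relationship between batch means, overlapping batch means and spectral estimation. In *Proceedings of the 1987 Winter Simulation Conference* 320–323.
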